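# BAdam with Stochastic Gradients: Expected Descent and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

BAdam trains a model one block at a time, applying $K$ Adam steps to the active block and then discarding the optimizer states. Its known convergence theorem requires exact gradients that remain bounded. We prove an expected descent inequality for the unmodified method under finite-variance noise, for every block order and without a gradient bound. For cyclic order over at least three equal blocks, we also prove lower bounds that match in every fixed dimension, up to logarithmic factors. The complexity of finding a $\delta$-stationary point turns out to be governed by Adam's stability constant $\varepsilon$. It is $\Theta(\delta^{-4})$ when $\varepsilon$ equals the noise level, and it rises to $\widetilde\Theta(\delta^{-7})$ when $\varepsilon$ is of order $\delta^2$ or smaller.

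## 1 Introduction

Adam [2] stores two state vectors as large as the model itself, which limits the size of the language models that can be finetuned on given hardware. The BAdam method of Luo, Yu and Li [1] keeps these vectors for a single block and clears them when it moves to the next block.

**Backgrounds.** The main theorem of [1] states that BAdam with exact, bounded gradients decreases the loss in every block-epoch. This gives an $O(\delta^{-2})$ complexity, and the stochastic case is left open there.

That case has two difficulties that ordinary Adam lacks. First, each reset makes the following steps resemble stochastic sign descent, whose bias does not vanish with the learning rate. Second, a block with a tiny gradient can travel far, changing the gradients of the other blocks while barely reducing the loss.

**Main results.** Let $d$ be the dimension, $L$ the smoothness constant, $\Delta$ the initial gap and $\sigma^2$ the total noise variance. Both difficulties are measured by

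$$\Gamma=\min\Big\{\frac{\sigma}{\varepsilon},\ \frac{d\sigma^2}{\delta^2}\Big\}.$$

- **(C.1)** Stochastic BAdam is a descent method in expectation whenever the gradient norm exceeds $\delta/2$ (Theorem A.3). The result covers momentum, bias correction, state resets and arbitrary block orders. It needs neither bounded gradients nor growing batches.
- **(C.2)** For $\varepsilon\le\sigma d^{-2/3}$, it suffices to use $K=\widetilde O(\Gamma\sigma^2/\delta^2)$ inner steps and $T=\widetilde O(\sqrt\Gamma L\Delta/\delta^2)$ block-epochs (Corollary A.4). For cyclic order, each requirement is separately necessary up to logarithms, whatever the learning rate (Theorem B.1).
- **(C.3)** With exact gradients, descent holds without the gradient bound of [1] and for a larger range of learning rates (Proposition C.1).

| Result | Gradients | Gradient bound | Guarantee |
|---|---|---|---|
| [1] | exact | $G$ | $T=O(\delta^{-2})$, with a factor $G^2/\varepsilon^2$ |
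| Proposition C.1 | exact | none | $T=O((1+\delta/\varepsilon)L\Delta/\delta^2)$ |
| Corollary A.4, $\varepsilon=\sigma$ | stochastic | none | $KT=O(L\Delta\sigma^2/\delta^4)$ |
| Corollary A.4 and Theorem B.1, $\varepsilon\le\sigma d^{-2/3}$ | stochastic | none | $KT=\widetilde\Theta(\Gamma^{3/2}L\Delta\sigma^2/\delta^4)$ |

*Table 1: Guarantees for BAdam. Tildes hide powers of $1+\log(\sigma/\varepsilon)$.*

## 2 The BAdam Method

### 2.1 Algorithm Description and Convergence Result

Let $f:\mathbb R^d\to\mathbb R$ be the loss. Block-epoch $t$ starts at $\theta^t$ and selects an ordered partition of the coordinates into $D$ blocks, possibly at random. Each block is then visited once.

A visit sets $m_0=v_0=0$. For $k=1,\dots,K$, it draws a stochastic block gradient $g_k$ at the current point and computes, coordinatewise,

$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad u_k=\frac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\varepsilon}.$$

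It then subtracts $\alpha u_k$ from the active block. The point reached after the last visit is $\theta^{t+1}$. We measure cost by $KT$, the number of times each partial derivative is sampled.

**Theorem 2.1 (informal).** *For a smooth loss, finite-variance noise and suitable $\alpha,K,\beta_2$,*

$$\mathbb E[f(\theta^{t+1})\mid\theta^t]-f(\theta^t)\le-c\,\frac{\alpha K\delta}{\sigma}\Big(\|\nabla f(\theta^t)\|-\frac\delta2\Big).$$

*In fixed dimension, and also uniformly in $d\le(\sigma/\varepsilon)^{3/2}$, the cost of reaching expected gradient norm $\delta$ is $\widetilde O(\Gamma^{3/2}L\Delta\sigma^2/\delta^4)$. For cyclic order over $D\ge3$ equal blocks, no tuning improves this by more than logarithmic factors.*

Appendices A and B contain the formal statements and proofs.

### 2.2 Analysis of the Inner Steps and the Stability Constant

**Inner steps.** A fixed $K$ leaves an error floor that no learning rate removes. By Theorem B.1(a), the gradient norm can stay forever above a constant times

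$$\min\Big\{\frac{\sigma^{3/2}}{\sqrt{\varepsilon K}},\ \sigma\Big(\frac dK\Big)^{1/4},\ \sigma,\ \sqrt{L\Delta}\Big\}.$$

**Stability constant.** For $\varepsilon\le\delta^2/(d\sigma)$, the optimally tuned cyclic method has

$$K=\widetilde\Theta\Big(\frac{d\sigma^4}{\delta^4}\Big),\qquad T=\widetilde\Theta\Big(\frac{\sqrt d\,L\Delta\sigma}{\delta^3}\Big),\qquad KT=\widetilde\Theta\Big(\frac{d^{3/2}L\Delta\sigma^5}{\delta^7}\Big).$$

More generally, fix $d$ and take $\varepsilon=\sigma(\delta/\sigma)^a$ with $a\ge0$. The exponent of $1/\delta$ is then exactly $4+\frac32\min\{a,2\}$, already for $d=3$. The choice $\varepsilon=\sigma$ gives the rate of SGD [15], with no factor of $d$ and no logarithm.

## 3 Brief Literature Review

**Block methods.** Apart from [1], the closest work is MISA [3], which reports an $O(N^{-1/2})$ stochastic rate after $N$ block updates. It concerns a different algorithm: blocks are sampled at random, bias correction is absent, and each visit ends with an extra momentum step that facilitates the analysis. ChunkFT [4] and the block AdaGrad method of [5] are analyzed with exact gradients. DECA [6] develops a decentralized variant of block-wise Adam. We know of no earlier matching bounds for BAdam.

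**Analyses of Adam.** Without blocks or resets, $\delta^{-4}$ rates are known up to logarithms [8, 9, 10]. The bounds of [8, 9] deteriorate only logarithmically as $\varepsilon\to0$, in contrast with Theorem B.1. We borrow the predictable surrogate denominator from [7], and its lagged form and the logarithmic summation from [8]. Our noise assumption is the coordinatewise one used in [9]. The comparison of block gradients with the gradient at the start of an epoch follows [14, 1].

**Counterexamples.** Rare large gradients were used against Adam in [11]. Kim [12] combines two-point noise, a ramp-shaped loss and Markov's inequality to show slow progress, and our slow coordinate adapts that idea. Our noiseless instance is a periodic version of Powell's example for cyclic minimization [13].

## 4 Conclusion and Discussions on Limitations

BAdam reaches any target accuracy under finite-variance noise without changes to its update rule. In the worst case, state resets raise the required $K$ by a factor $\Gamma$, and cyclic updates raise the required $T$ by a factor $\sqrt\Gamma$. Setting $\varepsilon$ to the noise level removes both factors.

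**Limitations.** Our upper and lower bounds differ by powers of $1+\log(\sigma/\varepsilon)$. When $d>(\sigma/\varepsilon)^{3/2}$, there is a further gap of at most $\sqrt\Gamma$. The lower bound on $T$ does not cover random reshuffling or two blocks. The hyperparameters are constant over time and depend on the problem constants. Finally, $\sigma$ is the noise level of the batch in use, so the exponent seven refers to a fixed batch size.

## A Convergence Analysis

We first bound the bias of one normalized gradient. This gives an approximate descent inequality, and it also controls how far the gradients drift within an epoch. The theorem follows because a large drift forces large progress.

**Assumption A.1.** We have $f(\theta^0)-\inf f\le\Delta$. For each partition used, there are constants $\Lambda_i$ with $\sum_i\Lambda_i^2\le L^2$ such that the block gradients satisfy $\|\nabla_if(x)-\nabla_if(y)\|\le\Lambda_i\|x-y\|$ for all $x,y$.

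Every $L_0$-smooth loss satisfies the smoothness condition with $L=\sqrt D\,L_0$.

**Assumption A.2.** Given the past, including the current partition, the stochastic partial derivative in coordinate $j$ is unbiased and has variance at most $\sigma_j^2$. Moreover, $\sum_j\sigma_j^2\le\sigma^2$.

In Appendices A and B, we fix $\beta_1\in[0,1)$ and assume $(1+\beta_1)/2\le\beta_2<1$ and $0<\varepsilon,\delta\le\sigma$. For the upper bound, the last condition can always be met by enlarging $\sigma$. All constants, including those hidden by $\lesssim$, depend only on $\beta_1$. Put

$$\Gamma=\min\Big\{\frac\sigma\varepsilon,\frac{d\sigma^2}{\delta^2}\Big\},\quad \chi=\min\Big\{d,\frac{\sigma^2}{\varepsilon^2}\Big\},\quad \ell=1+\log\frac\sigma\varepsilon,\quad n=\min\Big\{K,\frac1{1-\beta_2}\Big\}.$$

**Theorem A.3 (expected descent).** *There are constants $\eta\in(0,1]$ and $c>0$ with the following property. Suppose that Assumptions A.1 and A.2 hold and that*

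$$n\ge\frac{\Gamma\ell^2\sigma^2}{\eta^2\delta^2},\qquad L\alpha K\le\frac{\eta\sigma}{\sqrt{\Gamma\ell}},\qquad L\alpha\le\frac{\eta\delta^2}{\sigma\chi\ell}.\tag{1}$$

*Then, conditionally on the history at the start of epoch $t$,*

$$\mathbb Ef(\theta^{t+1})-f(\theta^t)\le-c\,\frac{\alpha K\delta}\sigma\Big(\|\nabla f(\theta^t)\|-\frac\delta2\Big).$$

**Corollary A.4 (first-order complexity).** *Let Assumptions A.1 and A.2 hold with $\delta^2\le L\Delta$, and choose*

$$K=\Big\lceil\frac{\sigma^2}{\eta^2\delta^2}\Big(\Gamma\ell^2+\chi\sqrt{\ell/\Gamma}\Big)\Big\rceil,\qquad\alpha=\frac{\eta\sigma}{LK\sqrt{\Gamma\ell}},\qquad\beta_2\ge1-\frac1K.$$

*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta^t)\|\le\delta$ for some $T\lesssim\sqrt{\Gamma\ell}\,L\Delta/\delta^2$, and*

$$KT\lesssim\big(\Gamma^{3/2}\ell^{5/2}+\chi\ell\big)\frac{L\Delta\sigma^2}{\delta^4}.$$

*Proof.* These choices satisfy (1). Summing Theorem A.3 over $t$ bounds the average by $\delta/2+\sigma\Delta/(c\alpha K\delta T)$. Take $T=\lceil2\sigma\Delta/(c\alpha K\delta^2)\rceil$. ∎

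We always have $\chi\le\Gamma^2$, and $\chi\le\Gamma^{3/2}$ when $\varepsilon\le\sigma d^{-2/3}$.

**Notation for one epoch.** Assume (1) for some $\eta\in(0,1]$, to be fixed at the end. No hidden constant below depends on $\eta$. Condition on the history at the start of the epoch and on its partition.

For each block, let $\mu_k$ be the true block gradient at its $k$-th query point, and write $g_k=\mu_k+\xi_k$. We stack these quantities over the blocks to obtain vectors in $\mathbb R^d$. Scalar formulas refer to one coordinate $j$, whose index is suppressed except in $\sigma_j$. The symbol $\mathbb E_l$ conditions on everything before the $l$-th draw in the block containing $j$. Define

$$\gamma=\nabla f(\theta^t),\quad R^2=\max_k\mathbb E\|\mu_k-\gamma\|^2,\quad H=\delta+\|\gamma\|+R,\quad S=\frac{\delta H}\sigma,\quad J=\frac{\ell H}\delta.$$

Then $\mathbb E\|\mu_k\|^2\le H^2$. All expectations are finite, because the steps are deterministically bounded by Lemma A.5(i).

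Let $U_k=\sum_{i\le k}u_i$. The $k$-th query point of a block differs from $\theta^t$ by $-\alpha U_K$ on earlier blocks and by $-\alpha U_{k-1}$ on the block itself. Assumption A.1 therefore gives

$$\|\mu_{k+1}-\mu_k\|\le L\alpha\|u_k\|,\qquad R^2\le2L^2\alpha^2\max_k\mathbb E\|U_k\|^2.\tag{2}$$

For $l\le k$, write $h=k-l$ and

$$w_k=\frac{1-\beta_2}{1-\beta_2^k},\quad p_{k,l}=w_k\beta_2^h,\quad W=\sum_{i=l}^kp_{k,i},\quad c_{k,l}=\frac{(1-\beta_1)\beta_1^h}{1-\beta_1^k},\quad r_h^2=\frac{h+1}{\beta_2^h}.$$

Set $b_k=(\sum_{l\le k}p_{k,l}g_l^2)^{1/2}+\varepsilon$ and $z_k=g_k/b_k$, so that $u_k=\sum_{l\le k}c_{k,l}g_l/b_k$. We have

$$c_{k,l}\le\beta_1^h,\qquad c_{k,k}\ge1-\beta_1,\qquad\max\{1/k,1/n\}\le w_k\le1/k+1/n.$$

Since $\beta_1/\beta_2\le2\beta_1/(1+\beta_1)<1$, we also have

$$\sum_{h\ge0}(h+1)\beta_1^hr_h^2\lesssim1.\tag{3}$$

Call an index $l$ *early* if $l\le n_1:=n(\varepsilon/\sigma)^4$, and *late* otherwise.

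**Lemma A.5 (bounds for adaptive steps).**

*(i) We have $W\le(h+1)w_l$, $|g_l|/b_k\le r_h|z_l|$ and $\sqrt W|g_l|/b_k\le r_h$. Moreover, $\sum_k|u_k|^a\lesssim\sum_k|z_k|^a$ for $a=1,2$.*

*(ii) In every coordinate,*

$$\frac1K\sum_l\mathbb Ez_l^2\lesssim J,\qquad\frac1K\sum_{l\text{ late}}w_l\mathbb Ez_l^2\lesssim\frac Jn,\qquad\sum_{l\text{ early}}\sqrt{w_l}\le\frac{3\sqrt n\,\varepsilon^2}{\sigma^2}.$$

*Proof.* Put $y_k=\sum_{l\le k}\beta_2^{k-l}g_l^2$, so that $b_k=\sqrt{w_ky_k}+\varepsilon$.

(i) From $y_k\ge\beta_2^hy_l$ and $1/w_k\le1/w_l+h\le(h+1)/w_l$, we get $b_l\le r_hb_k$. Also $W\le(h+1)w_k\le(h+1)w_l$ and $b_k^2\ge w_k\beta_2^hg_l^2$. These give the first three claims. The last follows from $|u_k|\le\sum_h\beta_1^hr_h|z_{k-h}|$, Young's convolution inequality and (3).

(ii) Let $\varepsilon_1=n_1\varepsilon^2/2$ and $\omega_l=g_l^2/(y_l+\varepsilon_1)$. Since $w_l\ge1/n$, we have $z_l^2\le n\omega_l$. For late $l$ we have $w_l\le2/n_1$, and hence $w_lz_l^2\le\omega_l$. The inequality $1-x\le\log(1/x)$ gives

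$$\omega_l\le\log\frac{y_l+\varepsilon_1}{y_{l-1}+\varepsilon_1}+\log\frac1{\beta_2}.$$

Now $\log(1/\beta_2)\le2/n$ and $\mathbb Ey_K\le n(H^2+\sigma^2)$. By Jensen's inequality,

$$\sum_l\mathbb E\omega_l\le\log\Big(1+\frac{2\sigma^6}{\varepsilon^6}\Big(1+\frac{H^2}{\sigma^2}\Big)\Big)+\frac{2K}n\lesssim\ell+\frac H\sigma+\frac Kn\lesssim\frac{KJ}n.$$

This proves the first two bounds. The third follows from $w_l\le2/l$ for early $l$. ∎

For each pair $l\le k$, define

$$\nu=\nu_{k,l}=\Big(\sum_{i<l}p_{k,i}g_i^2+W\mu_l^2\Big)^{1/2}+\sqrt W\sigma_j+\varepsilon,\qquad V=\sum_{i=l}^{k-1}|\mu_{i+1}-\mu_i|.$$

The surrogate denominator $\nu$ is known before the $l$-th draw. We measure progress and step length by

$$P=\frac1K\sum_j\sum_{l\le k\le K}c_{k,l}\,\mathbb E\frac{\mu_l^2}{\nu_{k,l}},\qquad Q=\frac1K\sum_k\mathbb E\|z_k\|^2.$$

For each fixed lag $h$, (2) and Lemma A.5(i) give

$$\frac1K\sum_j\sum_l\mathbb EV^2\lesssim h^2L^2\alpha^2Q.\tag{4}$$

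**Lemma A.6 (bound for the bias).** *There is a quantity $\bar e\ge0$, known before the $l$-th draw, such that*

$$\Big|\mathbb E_l\frac{g_l}{b_k}-\frac{\mu_l}\nu\Big|\le\frac1\nu\Big(\frac{|\mu_l|}2+\bar e+\sqrt W\,\mathbb E_l\frac{V|g_l|}{b_k}\Big),\tag{5}$$

$$\bar e^2\le4r_h^2W\sigma_j^2\,\mathbb E_lz_l^2,\qquad\bar e\le\frac{10r_h\sqrt W\sigma_j^2}\varepsilon.\tag{6}$$

*In addition, $Q\lesssim P/\varepsilon+\sigma^2/\varepsilon^2$.*

*Proof.* Let $A=\sigma_j+(W^{-1}\sum_{i=l}^kp_{k,i}\xi_i^2)^{1/2}$, so that $\mathbb E_lA^2\le4\sigma_j^2$. The triangle inequality in the weighted Euclidean norm gives $|b_k-\nu|\le\sqrt W(A+V)$. Hence

$$\Big|\frac{g_l}{b_k}-\frac{g_l}\nu\Big|\le\frac{\sqrt W(A+V)}\nu\cdot\frac{|g_l|}{b_k}.\tag{7}$$

Apply $\mathbb E_l$. By Cauchy–Schwarz, the term containing $A$ is at most $e/\nu$, where

$$e=2\sigma_j\sqrt W\big(\mathbb E_l[g_l^2/b_k^2]\big)^{1/2}.$$

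Set $\bar e=e\,\mathbf 1\{|\mu_l|\le2e\}$. Then $e\le|\mu_l|/2+\bar e$, which proves (5).

Lemma A.5(i) gives the first bound in (6), and also $e\le2r_h\sigma_j$. On the event $|\mu_l|\le2e$, we thus have $\mathbb E_lg_l^2\le25r_h^2\sigma_j^2$. Together with $b_k\ge\varepsilon$, this gives the second bound.

For $k=l$, we have $V=0$, $A=\sigma_j+|\xi_l|$ and $\sqrt W|z_l|\le1$. So (7) gives $|z_l|\le(|\mu_l|+2|\xi_l|+\sigma_j)/\nu_{l,l}$. Squaring, summing and using $\nu\ge\varepsilon$ yields the bound on $Q$. ∎

**Lemma A.7 (approximate descent inequality).** *We have $L\alpha Q\lesssim\eta(P+S)$ and*

$$\mathbb Ef(\theta^{t+1})-f(\theta^t)\le\alpha K\big(-P/4+C\eta(P+S)\big).$$

*Proof.* If $\chi=d$, then $Q\lesssim dJ$ and (1) give $L\alpha Q\lesssim\eta S$. Otherwise $L\alpha\le\eta\delta^2\varepsilon^2/\sigma^3\le\eta\varepsilon$, and Lemma A.6 gives $L\alpha Q\lesssim\eta(P+\delta^2/\sigma)\le\eta(P+S)$.

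Summing the smoothness inequality over all inner steps gives

$$\frac{\mathbb Ef(\theta^{t+1})-f(\theta^t)}{\alpha K}\le-\frac1K\sum_j\sum_{l\le k}c_{k,l}\,\mathbb E\frac{\mu_kg_l}{b_k}+CL\alpha Q.$$

We have $|\mu_k-\mu_l|\le V$ and $\sqrt W|\mu_l|\le\nu$. By (5) and Lemma A.5(i),

$$\mathbb E\frac{\mu_kg_l}{b_k}\ge\mathbb E\Big[\frac{\mu_l^2}{2\nu}-\frac{|\mu_l|\bar e}\nu-2r_hV|z_l|\Big].$$

We sum this over $j,k,l$ with weights $c_{k,l}/K$, using (3) for the sum over lags. The first term contributes $P/2$. The last contributes $O(L\alpha Q)$, by (4) and Cauchy–Schwarz. We split the middle term according to $l$.

For early $l$, use the second bound in (6), together with $\nu\ge\varepsilon$ and $\sum_j\sigma_j^2\mathbb E|\mu_l|\le\sigma^2H$. By Lemma A.5(ii), the total is $O(H\sqrt n/K)$. This is $O(\eta S)$, since $K\ge n\ge\sigma^2/(\eta\delta)^2$.

For late $l$, use $|\mu_l|\bar e\le\mu_l^2/4+\bar e^2$. Since $\nu\ge\max\{\varepsilon,\sqrt W\sigma_j\}$ and $w_l\ge1/n$, the first bound in (6) gives

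$$\frac{\bar e^2}\nu\le4(h+1)r_h^2\,w_l\,\mathbb E_l[z_l^2]\,\min\Big\{\frac{\sigma_j^2}\varepsilon,\ \sigma_j\sqrt n\Big\}.$$

The late total is therefore at most $P/4$ plus a constant times

$$\min\Big\{\frac{\sigma^2J}{n\varepsilon},\ \sigma J\sqrt{\frac dn}\Big\}.\tag{8}$$

By (1), the first entry of (8) is at most $\eta S$ if $\Gamma=\sigma/\varepsilon$, and the second is at most $\eta S$ if $\Gamma=d\sigma^2/\delta^2$. Adding the contributions proves the lemma. ∎

**Lemma A.8 (bound for the drift).** *We have $R^2\lesssim\eta\sigma(P+S)$.*

*Proof.* If $\Gamma=d\sigma^2/\delta^2$, then (2), Lemma A.5 and (1) give

$$R^2\lesssim(L\alpha K)^2Q\lesssim\frac{\eta^2\delta^2}{d\ell}\,dJ=\eta^2\sigma S.$$

Now let $\Gamma=\sigma/\varepsilon$. Then (1) implies $(L\alpha K)^2\le\eta^2\sigma\varepsilon$ and $K\ge\sigma/\varepsilon$, so $L\alpha\le\varepsilon$. Fix $k_*\le K$ and write

$$\frac{U_{k_*}}K=\sum_{h\ge0}\frac1K\sum_{l\le k_*-h}c_{l+h,l}\,\frac{g_l}{b_{l+h}}.$$

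For a fixed $h$, split $g_l/b_{l+h}$ into its mean under $\mathbb E_l$ and a centered part. In each coordinate, centered parts whose indices differ by more than $h$ are uncorrelated. Their contribution to $U_{k_*}/K$ thus has mean squared norm at most $(2h+1)\beta_1^{2h}r_h^2Q/K$.

By (5) and Lemma A.5(i), the absolute value of the mean is at most

$$\frac{3|\mu_l|}{2\nu}+\frac{\bar e}\varepsilon+\frac{r_h\mathbb E_lV}\varepsilon.$$

Up to constants, these terms contribute the following mean squared norms.

- The first term gives $\beta_1^hP/\varepsilon$, by Cauchy–Schwarz and $\nu\ge\varepsilon$.
- The second term over late $l$ gives $(h+1)\beta_1^{2h}r_h^2\,\sigma^2J/(n\varepsilon^2)$, by the first bound in (6) and Lemma A.5(ii). Here $\sigma^2J/(n\varepsilon^2)\le S/\varepsilon$, as noted after (8).
- The second term over early $l$ gives $(h+1)\beta_1^{2h}r_h^2/n$, by the second bound in (6), Lemma A.5(ii) and $\sum_j\sigma_j^4\le\sigma^4$. Here $1/n\le\delta^2/\sigma^2\le S/\varepsilon$.
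- The third term gives $h^2\beta_1^{2h}r_h^2\,L^2\alpha^2Q/\varepsilon^2$, by (4). Here $L^2\alpha^2Q/\varepsilon^2\le L\alpha Q/\varepsilon\lesssim(P+S)/\varepsilon$.

The square roots of the factors depending on $h$ are summable. Minkowski's inequality therefore gives

$$\mathbb E\|U_{k_*}/K\|^2\lesssim Q/K+(P+S)/\varepsilon.$$

By (2) and Lemma A.7,

$$R^2\lesssim(L\alpha K)(L\alpha Q)+\eta^2\sigma(P+S)\lesssim\eta\sigma(P+S).\qquad∎$$

*Proof of Theorem A.3.* The definition of $\nu$ and Jensen's inequality give $\mathbb E\max_j\nu_{k,k}\le H+3\sigma$. Also $\mathbb E\|\mu_k\|\ge\|\gamma\|-R$. Keeping only the terms $l=k$ in $P$ and applying Cauchy–Schwarz, we obtain

$$P\ge(1-\beta_1)\frac{(\|\gamma\|-R)_+^2}{H+3\sigma}.\tag{9}$$

Suppose first that $\|\gamma\|+R\ge\delta/4$, so that $H\le5(\|\gamma\|+R)$.

- If $R\le\|\gamma\|/2$, then $\|\gamma\|-R\ge H/15$. Since $H/(H+3\sigma)\ge\delta/(4\sigma)$, (9) gives $P\ge c_1S$ with $c_1=(1-\beta_1)/900$.
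- If $R>\|\gamma\|/2$, then $H\le15R$. Lemma A.8 gives $\sigma S\le H^2\le C\eta\sigma(P+S)$, so $P\ge S$ for small $\eta$.

In both cases $P\ge c_1S$. For small $\eta$, Lemma A.7 then bounds the expected change of the loss by $-c\alpha KS$, where $c=c_1/16$. This implies the theorem, because $H\ge\|\gamma\|$.

Suppose instead that $\|\gamma\|+R<\delta/4$. Then $S\le5\delta^2/(4\sigma)$. For small $\eta$, Lemma A.7 bounds the expected change by

$$C\eta\,\frac{\alpha K\delta^2}\sigma\le\frac{c\alpha K\delta^2}{4\sigma}\le\frac{c\alpha K\delta}\sigma\Big(\frac\delta2-\|\gamma\|\Big).\qquad∎$$

## B Lower Bounds

Say that a run *fails* on a range of epochs if all its iterates there, including the inner ones, have gradient norm at least $4\delta$. If this has probability at least $1/2$, then every rule that outputs one of these iterates has expected gradient norm at least $2\delta$.

**Theorem B.1 (necessity of $K$ and $T$).** *There is a constant $c>0$ with the following property. Let $D\ge3$ equal blocks be visited in a fixed cyclic order, and let $\delta\le c\min\{\sigma,\sqrt{L\Delta}\}$. Fix any $\alpha>0$, any $K\ge1$ and any $\beta_2\in[(1+\beta_1)/2,1)$.*

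*(a) If $K\le c\,\Gamma\sigma^2/\delta^2$, there is an instance on which BAdam fails forever with probability at least $1/2$. If also $\alpha K\le c\sigma\Delta/\delta^2$, this holds for arbitrary block orders.*

*(b) There is an instance on which BAdam fails during the first $\lfloor c\sqrt\Gamma L\Delta/\delta^2\rfloor$ epochs with probability at least $1/2$.*

*The instances satisfy Assumptions A.1 and A.2. Their noise is additive, bounded and independent across queries. In particular, a guarantee of expected gradient norm $\delta$ on all instances requires $KT\gtrsim\Gamma^{3/2}L\Delta\sigma^2/\delta^4$.*

All instances start at $\theta^0=0$. Let $\psi'$ equal $1$ on $[-\Delta/4,\infty)$, equal $0$ on $(-\infty,-\Delta/2]$, and be affine in between. If $\|\mathbf a\|^2\le L\Delta/8$, the *ramp* $\psi(\langle\mathbf a,\theta\rangle)$ satisfies Assumption A.1 with constants $L/2$ and $\Delta/2$. Indeed, one may take $\Lambda_i=4\|\mathbf a_i\|\|\mathbf a\|/\Delta$.

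While $\langle\mathbf a,\theta\rangle\ge-\Delta/4$, the run on the ramp coincides with the run on the linear loss $\langle\mathbf a,\theta\rangle$. It therefore suffices to analyze the linear loss.

**Lemma B.2 (a slow coordinate).** *Suppose a coordinate has slope $4\delta$ and stochastic derivatives $4\delta B_k/q$, where the $B_k$ are independent Bernoulli variables with mean $q=32\delta^2/\sigma^2\le1$. Then its variance is at most $\sigma^2/2$, and it lowers the linear loss monotonically. The decrease $Z$ during one visit satisfies*

$$\mathbb EZ\le\zeta:=C_0\alpha K\delta^2/\sigma.$$

*Proof.* The variance bound and the monotonicity are immediate. Let $X=\sum_{l\le k}p_{k,l}B_l$, and read $0/0$ as $0$. Then $z_k\le B_k/\sqrt X$.

Since $p_{k,k}\ge p_{k,l}$, exchanging $B_k$ and $B_l$ shows that $\mathbb E[B_k/\sqrt X]\le\mathbb E[B_l/\sqrt X]$. Averaging over $l$ with weights $p_{k,l}$ gives $\mathbb Ez_k\le\mathbb E\sqrt X\le\sqrt q$. By Lemma A.5(i), which does not use (1), we get $\mathbb EZ\lesssim\alpha\delta K\sqrt q$. ∎

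We also use Doob's maximal inequality for the reversed martingale of sample means. For i.i.d. nonnegative $Y_i$ and $\lambda>0$, it states that

$$\Pr\Big(\sup_N\frac1N\sum_{i\le N}Y_i>\lambda\Big)\le\frac{\mathbb EY_1}\lambda.\tag{10}$$

*Proof of Theorem B.1(a).* We place a slow coordinate in the last block. In the other blocks we add coordinates that move uphill after each reset.

**The instance.** Choose $d'\in[\chi/2,\chi]$ *climbing* coordinates, spread evenly over $D'\le D-1$ of the other blocks. If $\chi\le d/D$, take $\lfloor\chi\rfloor$ coordinates of one block. Otherwise take $D'=\min\{D-1,\lfloor\chi D/d\rfloor\}$ whole blocks. For a constant $M\ge1$ fixed below, put

$$\rho=\frac{M\delta^2}{\Gamma\sigma^2},\qquad a=\sigma\sqrt{\frac\rho{8d'}},\qquad s=\frac a{a+\varepsilon}.$$

Then $\rho K\le Mc$, which is as small as we wish if $c$ is chosen after $M$. Since $d'\le\sigma^2/\varepsilon^2$, we have $s\ge\sqrt\rho/4$.

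Each climbing coordinate has slope $a$ and stochastic derivative $-a+2aB/\rho$. Here $B$ is a fresh Bernoulli variable with mean $\rho$, shared within the active block. We call the event $B=1$ a *spike*. All remaining coordinates have zero slope and no noise.

The variances sum to at most $\sigma^2/2+4d'a^2/\rho=\sigma^2$. The slope vector satisfies $16\delta^2\le\|\mathbf a\|^2\le(16+M)\delta^2\le L\Delta/8$. We take the corresponding ramp as the loss.

**Motion without spikes.** In a visit without spikes, $u_k=-s$ for all $k$. In an epoch without spikes, the climbing coordinates therefore raise the linear loss by

$$\Psi=\alpha Kd'as\ge\frac{\alpha K}2\min\Big\{d'a,\frac{d'a^2}\varepsilon\Big\}\ge\frac{\sqrt M\,\alpha K\delta^2}{16\sigma}.$$

The last step uses $\Gamma\le\sigma/\varepsilon$ and $\chi\ge\Gamma\delta^2/\sigma^2$. Fix $M$ so that $\Psi\ge8\zeta$.

**Effect of spikes.** For a climbing visit, let $Y=\sum_k|u_k+s|$. This is zero if there is no spike. Every sample has magnitude at least $a$, so $|z_k|\le s$ at steps without a spike. At a spike, $|z_k|\le w_k^{-1/2}\le\sqrt K$. By Lemma A.5(i), $Y$ is at most $C(Ks+\sqrt K)$ times the number of spikes. Thus

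$$\mathbb EY\lesssim\rho K(Ks+\sqrt K)\lesssim\sqrt{\rho K}\,Ks.$$

Because the states are reset, the values $Y_1,Y_2,\dots$ of successive climbing visits are i.i.d. So are the decreases $Z_1,Z_2,\dots$ caused by the slow coordinate. By (10), the following events hold together with probability at least $3/4-\rho K-C\sqrt{\rho K}\ge1/2$:

- $Y_1=0$;
- all running averages of the $Y_i$ are at most $Ks/4$;
- all running averages of the $Z_i$ are at most $4\zeta$.

**Conclusion.** On these events, consider any time at which $N$ climbing visits are complete and $r$ visits to the last block have begun. If $N\ge1$, the climbing coordinates have raised the linear loss by at least

$$\frac\Psi{D'}\Big(N-\frac{N+1}4\Big)\ge\frac{N\Psi}{2D'}.$$

The final bound also holds for $N=0$, since $Y_1=0$. The slow coordinate has lowered the linear loss by at most $4\zeta r$.

In cyclic order $N\ge rD'$, so $\langle\mathbf a,\theta\rangle\ge0$ at all times. In an arbitrary order $N\ge(r-1)D'$, so $\langle\mathbf a,\theta\rangle\ge-4\zeta\ge-\Delta/4$ under the extra hypothesis. In both cases the gradient equals $\mathbf a$ forever. ∎

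*Proof of Theorem B.1(b).* Let $M$ be a large absolute constant, fixed below. We distinguish small and large learning rates.

**Case 1: $L\alpha K\le5M\sigma/\sqrt\Gamma$.** Use the ramp with a single slow coordinate. The expected decrease of the linear loss in $T$ epochs is at most $T\zeta\le5MC_0T\delta^2/(L\sqrt\Gamma)$. For $T\le c\sqrt\Gamma L\Delta/\delta^2$, this is at most $\Delta/8$. Markov's inequality and monotonicity prove the claim.

**Case 2: $L\alpha K>5M\sigma/\sqrt\Gamma$.** This instance has no noise. Form three consecutive groups of $\lfloor D/3\rfloor$ blocks, each containing $d_1\ge d/5$ coordinates. Let $\mathbf e_r$ be the indicator vector of group $r$ divided by $\sqrt{d_1}$. Put $\tau=M\delta/L$ and $y_r=\langle\mathbf e_r,\theta\rangle/\tau$.

Since $\Gamma\le d\sigma^2/\delta^2$, we have $\alpha K\sqrt{d_1}\ge2\tau$. Hence there is $a\in(0,\varepsilon]$ with

$$\alpha K\sqrt{d_1}\,\frac a{a+\varepsilon}=\tau.$$

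Set $\mathbf a=-a\sqrt{d_1}(\mathbf e_1+\mathbf e_2+\mathbf e_3)$. Using $\Gamma\le\sigma/\varepsilon$, we get

$$\|\mathbf a\|\le\frac{2\sqrt3\,\tau\varepsilon}{\alpha K}\le\frac\delta{\sqrt\Gamma}.$$

Define

$$X_r=(-1)^r(\cos\pi y_r+\sin\pi y_r),\qquad F(y)=X_1X_2+X_2X_3+X_3X_1,$$

$$f(\theta)=\psi(\langle\mathbf a,\theta\rangle)+2\delta\tau F(y).$$

The Hessian of $F$ is bounded, so the second summand has block constants with $(\sum_i\Lambda_i^2)^{1/2}\le C\delta/\tau=CL/M$. Fix $M\ge2C$. Since $|F|\le6$, the oscillation of this summand is at most $24\delta\tau\le\Delta/2$. Thus Assumption A.1 holds.

We claim that in epoch $t$ the point $y$ follows the staircase

$$(t,t,t)\to(t+1,t,t)\to(t+1,t+1,t)\to(t+1,t+1,t+1).$$

On the closed edge along which $y_r$ varies, the other two values $X_{r'}$ are $1$ and $-1$. Hence $\partial_rF=0$ there. Every active coordinate therefore sees the constant derivative $-a$ and advances by $\alpha a/(a+\varepsilon)$ per step. By the choice of $a$, the visits to group $r$ increase $y_r$ by exactly one. Blocks outside the groups do not move. The claim follows by induction, for as long as the ramp is linear.

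On the same edge, the two inactive functions $X_{r'}$ have derivatives $\pm\pi$. Therefore

$$\|\nabla F\|^2=\pi^2\big((X_r+1)^2+(X_r-1)^2\big)\ge2\pi^2,$$

and $\|\nabla f\|\ge2\sqrt2\,\pi\delta-\delta>4\delta$.

Each epoch lowers $\langle\mathbf a,\theta\rangle$ monotonically by $\sqrt3\,\tau\|\mathbf a\|\le2M\delta^2/(L\sqrt\Gamma)$. The ramp therefore stays linear for $\lfloor\sqrt\Gamma L\Delta/(8M\delta^2)\rfloor$ epochs. ∎

## C The Deterministic Case

Let $\bar L\le L$ bound the Lipschitz constant of each block gradient with respect to its own block. The theorem of [1] assumes a gradient bound $G$, with $G>1>\varepsilon$, and requires

$$\alpha\le\frac\varepsilon{2\bar LK}\min\Big\{\frac1K,\frac\varepsilon{12G}\Big\}.$$

The following result contains this range of learning rates and does not involve $G$.

**Proposition C.1 (descent without a gradient bound).** *Suppose that Assumption A.1 holds and gradients are exact. Let $\beta_1,\beta_2\in[0,1)$, $\varepsilon>0$ and $\alpha\le\varepsilon/(16\bar LK)$. With $\gamma=\nabla f(\theta^t)$,*

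$$f(\theta^{t+1})-f(\theta^t)\le-\frac{\alpha K}{4\big(1+4(L\alpha K/\varepsilon)^2\big)}\cdot\frac{\|\gamma\|^2}{\|\gamma\|_\infty+\varepsilon}.$$

*For $\alpha=\varepsilon/(16LK)$, a $\delta$-stationary point is reached within $O((1+\delta/\varepsilon)L\Delta/\delta^2)$ epochs.*

*Proof.* Let $\Phi(x)=\sum_jx_j^2/(|x_j|+\varepsilon)$. First consider a single visit, with products of vectors taken coordinatewise. We have $u_1=\mu_1/(|\mu_1|+\varepsilon)$, so $\varepsilon\|u_1\|^2\le\langle\mu_1,u_1\rangle=\Phi(\mu_1)$.

Put $E=\max_k\|\mu_k-\mu_1\|$, so that $E\le\frac\varepsilon{16}\max_k\|u_k\|$. The numerator of $u_k$ is $\mu_1+x$ and its denominator is $b_k=|\mu_1|+\varepsilon+x'$, where $\|x\|,\|x'\|\le E$. Hence

$$u_k-u_1=\frac{x-u_1x'}{b_k},\qquad\|u_k-u_1\|\le\frac{2E}\varepsilon.$$

It follows that $\max_k\|u_k\|\le2\|u_1\|$ and $E\le\varepsilon\|u_1\|/8$. Since $\mu_1=u_1(b_k-x')$,

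$$|\langle\mu_1,u_k-u_1\rangle|\le2E\|u_1\|+\frac{2E^2}\varepsilon\le\frac9{32}\Phi(\mu_1).$$

Apply the smoothness inequality to the whole visit. Its quadratic term is at most $2\bar L\alpha^2K^2\|u_1\|^2\le\alpha K\Phi(\mu_1)/8$. The visit therefore lowers the loss by at least $\alpha K\Phi(\mu_1)/2$.

Now stack the vectors over the blocks, so that the same bound describes the whole epoch. Assumption A.1 gives $\|\gamma-\mu_1\|\le2L\alpha K\|u_1\|$. The function $\Phi$ is convex and satisfies $\Phi(2x)\le4\Phi(x)$ and $\Phi(x)\le\|x\|^2/\varepsilon$. Thus

$$\frac{\|\gamma\|^2}{\|\gamma\|_\infty+\varepsilon}\le\Phi(\gamma)\le2\Phi(\mu_1)+\frac{2\|\gamma-\mu_1\|^2}\varepsilon\le2\Big(1+\frac{4L^2\alpha^2K^2}{\varepsilon^2}\Big)\Phi(\mu_1).$$

This proves the descent inequality. For $\alpha=\varepsilon/(16LK)$, every epoch with $\|\gamma\|>\delta$ lowers the loss by at least $\varepsilon\delta^2/(65L(\delta+\varepsilon))$, which gives the complexity bound. ∎
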